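# Time-reversibility of GARCH dynamics and copula spectral densities: a complete characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The imaginary part of a copula spectral density measures the difference between a time series and its time reversal. In the usual display of these spectra it is flat for GARCH models, which raises the question of which volatility models have a real copula spectrum. We answer this question for asymmetric power ARCH($\infty$) processes, a class that contains GARCH and GJR-GARCH models of every order. The innovations need not have a density, and no moments of the observations are required. Within this class the copula spectrum is real if and only if the whole process is time-reversible. Apart from i.i.d. sequences, this happens only for finite-order ARCH models with equal coefficients at equally spaced lags and innovations of beta prime type. In particular, a lagged volatility term rules out a real spectrum for every continuous innovation law with finite variance. We also show that the flat picture is caused by the choice of quantile levels.

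## 1. Introduction

Autocovariances do not change when time is reversed, and so classical spectra cannot tell a time series from its reversal. The copula spectral densities of Dette et al. [8] can. Their imaginary parts vanish exactly when the process is *pairwise time-reversible*, a property for which tests were developed by Chen et al. [4] and Goto et al. [11].

Birr, Kley and Volgushev [1] use these spectra to assess parametric models graphically. Their Figure 2 shows pronounced imaginary parts for an EGARCH process. For a GARCH(1,1) process they report no visible sign of irreversibility. A user of their tool will want to know what this means. Can a GARCH process, with suitable order, coefficients and innovations, have a real copula spectrum? If it does, could it still be irreversible in a way that bivariate copulas miss?

For linear processes, reversibility has been understood since the work of Weiss [18]; see also Breidt and Davis [3]. Much less is known for volatility models. Zumbach [20] finds irreversibility in simulated ARCH-type processes, and Chicheportiche and Bouchaud [5] study it through correlations between volatility and squared returns. Dias et al. [9] derive reflection symmetries of first-order GARCH copulas and exhibit their non-exchangeability numerically.

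On the other hand, reversible ARCH processes exist. They arise from multivariate Student distributions, as in Spanos [17] and Pitt and Walker [16]; see also Proposition 3 of Pappert and Joe [15]. For a squared ARCH(1) process, reversibility can be rewritten as the neutrality condition by which Darroch and Ratcliff [7] and Fabius [10] characterize the Dirichlet law. This reduction uses that one observation determines the next volatility. At higher orders the lagged copulas involve an unknown multivariate stationary distribution, and we are not aware of any characterization.

In the present paper we give one for all orders, including infinite order, and allow for leverage effects and arbitrary powers. The reversible processes form one explicit family, and every other process in the class has a non-exchangeable lagged copula.

Section 2 describes the problem and the class of models. Section 3 contains the characterization and its consequences for graphical model assessment. The proofs are collected in the supplement.

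## 2. Description of the problem

### 2.1. Copula spectral densities and time reversal

A strictly stationary process $(X_t)_{t\in\mathbb Z}$ is *time-reversible* if $(X_{-t})_{t\in\mathbb Z}$ has the same law. It is *pairwise time-reversible* if $(X_0,X_k)$ and $(X_0,X_{-k})$ have the same law for every $k$.

Suppose that the marginal distribution function $F$ is continuous, and write $C_k$ for the copula of $(X_k,X_0)$. The copula spectral density is

$$f_{(\tau_1,\tau_2)}(\omega)=\frac1{2\pi}\sum_{k\in\mathbb Z}\big(C_k(\tau_1,\tau_2)-\tau_1\tau_2\big)e^{-\mathrm ik\omega},$$

provided that the series converges absolutely. Since

$$\Im f_{(\tau_1,\tau_2)}(\omega)=-\frac1{2\pi}\sum_{k\ge1}\sin(k\omega)\big(C_k(\tau_1,\tau_2)-C_k(\tau_2,\tau_1)\big),\tag{1}$$

$f$ is real at all frequencies and quantile levels if and only if the process is pairwise time-reversible [8]. We work with the latter property, which needs neither continuity nor summability.

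In general it is weaker than reversibility. For instance, let $X_t=X_{t-1}+2X_{t-2}\bmod 1$, with $(X_0,X_1)$ uniform on the unit square. This stationary process is pairwise independent, but its reversal does not satisfy the same recursion.

### 2.2. A class of volatility models

Let $(Z_t)_{t\in\mathbb Z}$ be independent copies of a random variable $Z$. For $\delta>0$, $\alpha_0>0$ and $\alpha_j^\pm\ge0$, consider

$$X_t=\sigma_tZ_t,\qquad \sigma_t^\delta=\alpha_0+\sum_{j\ge1}a_j(X_{t-j}),\qquad a_j(x)=\begin{cases}\alpha_j^+|x|^\delta,&x>0,\\ \alpha_j^-|x|^\delta,&x\le0.\end{cases}\tag{2}$$

If $Z$ takes only one sign, we set each unused coefficient equal to the one in use. Iterating (2) leads to the series

$$\sigma_t^\delta=\alpha_0\Big(1+\sum_{l\ge1}\ \sum_{t>t_1>\dots>t_l}a_{t-t_1}(Z_{t_1})\,a_{t_1-t_2}(Z_{t_2})\cdots a_{t_{l-1}-t_l}(Z_{t_l})\Big).\tag{3}$$

## 3. Characterization of real copula spectra

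We use two assumptions.

**(Z)** $\mathbb P(Z=0)=0$ and $\mathbb E|Z|^\delta<\infty$.

**(S)** The series (3) converges almost surely, $(X_t)$ is the corresponding solution of (2), and $\sigma_0$ is not almost surely constant.

**Remark 3.1.** For $\delta=2$, the moment condition in (Z) is the usual requirement of finite innovation variance. Assumption (S) selects the standard causal solution, see Giraitis et al. [12], and excludes the i.i.d. case.

A strictly stationary GARCH model

$$\sigma_t^2=\alpha_0+\sum_i\alpha_iX_{t-i}^2+\sum_j\beta_j\sigma_{t-j}^2\tag{4}$$

of finite order has a unique stationary solution (Bougerol and Picard [2]). It is of the form (2)–(3), with a different intercept and with coefficients generated by $\sum_{i\ge1}\alpha_iz^i/(1-\sum_j\beta_jz^j)$. Integrated and infinite-variance models are included. EGARCH models are not of the form (2).

Write $\beta'(\gamma,\eta)$ for the beta prime law, whose density on $(0,\infty)$ is proportional to $y^{\gamma-1}(1+y)^{-\gamma-\eta}$. The following example extends the Student constructions cited above.

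**Example 3.1.** Suppose that $a_d=a_{2d}=\dots=a_{pd}$, that all other $a_j$ vanish, and that $a_d(Z)\sim\beta'(\gamma,\eta)$. Then (3) converges if and only if $\eta>p\gamma$. In that case any $p+1$ consecutive values of $Y_t=a_d(X_{dt})/\alpha_0$ are distributed as $(\Lambda_0,\dots,\Lambda_p)/\Lambda$. Here $\Lambda_0,\dots,\Lambda_p,\Lambda$ are independent standard gamma variables with shapes $\gamma,\dots,\gamma,\eta-p\gamma$. If, in addition, $a_d(Z)$ is independent of $\operatorname{sign}Z$, then $(X_t)$ is time-reversible. These statements are proved in Section 4.1.

Our main result says that there are no other examples, even in the pairwise sense.

**Theorem 3.1.** *Under (Z) and (S) the following are equivalent.*

*(i) $(X_t)$ is pairwise time-reversible.*

*(ii) $(X_t)$ is time-reversible.*

*(iii) There exist $d,p\in\mathbb N$, $\gamma>0$ and $\eta>p\gamma$ such that $a_d=a_{2d}=\dots=a_{pd}$, all other $a_j$ vanish, and $a_d(Z)$ has law $\beta'(\gamma,\eta)$ and is independent of $\operatorname{sign}Z$.*

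**Corollary 3.1.** *Let $(X_t)$ be a strictly stationary GARCH process (4) with $\alpha_i>0$ for some $i\ge1$. Let $Z$ have a continuous law with $\mathbb EZ^2=1$.*

*(a) If some $\beta_j>0$, then $(X_t)$ is not pairwise time-reversible.*

*(b) If all moments of $Z$ are finite, then $(X_t)$ is not pairwise time-reversible.*

*(c) Let $Z$ be standardized Student with $\nu>2$ degrees of freedom. Then $(X_t)$ is pairwise time-reversible if and only if, for some $d\in\mathbb N$ and some integer $1\le p<\nu$,*

$$\sigma_t^2=\alpha_0+\frac{X_{t-d}^2+X_{t-2d}^2+\dots+X_{t-pd}^2}{\nu-2}.$$

Thus a process as in (a) or (b) never shares its copula spectrum with a reversible model. This applies, for example, to all stochastic volatility models with stationary Gaussian log-volatility and independent i.i.d. noise.

It remains to explain the flat imaginary parts in [1]. Define

$$\mathcal B=\{(\tau_1,\tau_2)\in(0,1)^2:\ \tau_1=\tau_2,\ \text{ or }\ \tau_1+\tau_2=1,\ \text{ or }\ \tfrac12\in\{\tau_1,\tau_2\}\}.$$

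Part (a) below follows from the joint symmetry described in [9], while part (b) rests on Theorem 3.1.

**Proposition 3.1.** *In the setting of Corollary 3.1, assume that $Z$ is symmetric and that the copula spectral density exists.*

*(a) $\Im f_{\boldsymbol\tau}\equiv0$ for all $\boldsymbol\tau\in\mathcal B$.*

*(b) Suppose that $Z$ is Gaussian or standardized Student, and that the model is not one of those in Corollary 3.1(c). Then $\Im f_{\boldsymbol\tau}\not\equiv0$ for all $\boldsymbol\tau$ in an open subset of $(0,1)^2$ of full Lebesgue measure.*

The nine-panel display of [1] uses the grid $\{0.1,0.5,0.9\}^2$, which lies entirely in $\mathcal B$. For a Gaussian GARCH process it therefore shows imaginary parts that are exactly zero, although almost every other pair of levels gives a non-zero one. The proposition does not say how large these imaginary parts are.

The proof of Theorem 3.1 is guided by the following idea. A future volatility $\sigma_k^\delta$ is an affine function of $|X_0|^\delta$, so it still makes sense when $|X_0|^\delta$ is replaced by a small negative number. Residues of a Mellin transform allow us to continue the identity in (i) to such negative values. At the point where the intercept is cancelled, the continued identity reveals first the coefficients and then the innovation law.

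# Supplement

## 4. Proofs

Replace $X_t$ by $\operatorname{sign}(X_t)|X_t|^\delta/\alpha_0$ and $Z_t$ by $\operatorname{sign}(Z_t)|Z_t|^\delta$. This affects neither notion of reversibility, so in Sections 4.1 and 4.2 we take $\delta=\alpha_0=1$. We write $V_t=\sigma_t$ and $V=V_0$, and $\mathbb E[W;A]$ for $\mathbb E[W\mathbb I_A]$. The letter $C$ denotes positive constants that may change from line to line.

### 4.1. Proof of Example 3.1

With $\xi_t=a_d(Z_{dt})$, the model gives

$$Y_t=\xi_t(1+Y_{t-1}+\dots+Y_{t-p}).\tag{5}$$

This defines a Markov chain on $(0,\infty)^p$ with a positive $p$-step transition density. Let

$$\pi(y_1,\dots,y_p)=(1+y_1+\dots+y_p)^{-\eta}\prod_{i\le p}y_i^{\gamma-1}.$$

The product of $\pi$ and the conditional density of the next value $y_{p+1}$ is proportional to

$$(1+y_1+\dots+y_{p+1})^{-\gamma-\eta}\prod_{i\le p+1}y_i^{\gamma-1}.$$

This function is symmetric, so $\pi$ is an invariant density. It is integrable exactly when $\eta>p\gamma$.

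An irreducible chain with an invariant probability is recurrent, and its $\sigma$-finite invariant measure is then unique up to a factor [14, Chapter 10]. Hence convergence of (3) forces $\eta>p\gamma$. The last display is then, up to a constant, the density of $p+1$ consecutive values, and also that of $(\Lambda_0,\dots,\Lambda_p)/\Lambda$. Conversely, if $\eta>p\gamma$, the chain has a stationary version. Its volatility bounds all partial sums of (3), so the series converges.

The density of $(Y_1,\dots,Y_N)$ is the product of the densities of all blocks of length $p+1$, divided by those of the interior blocks of length $p$. It is therefore invariant under reversal. If $a_d(Z)$ is independent of $\operatorname{sign}Z$, then $X_{dt}$ is a fixed function of $Y_t$ and a sign, and these signs are i.i.d. and independent of $(Y_t)$. So $(X_{dt})_t$ is reversible. Finally, the $d$ subsequences $(X_{dt+i})_t$ are independent copies of each other, which proves reversibility of $(X_t)$. $\Box$

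### 4.2. Proof of Theorem 3.1

Example 3.1 gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is trivial. From now on assume (i). We prove the following four statements.

**(A)** For some $d,p$ we have $a_d=\dots=a_{pd}$, all other $a_j$ vanish, and $\xi:=a_d(Z)>0$ almost surely.

**(B)** $\mathbb P(\xi\le x)\sim cx^\gamma$ as $x\downarrow0$, for some $c,\gamma>0$.

**(C)** $\xi\sim\beta'(\gamma,\eta)$ for some $\eta$.

**(D)** $\xi$ is independent of $\operatorname{sign}Z$.

The inequality $\eta>p\gamma$ then follows from Example 3.1.

#### 4.2.1. An identity for tilted measures

Put $b_j=\mathbb Ea_j(Z)$, $J=\{j:b_j>0\}$ and $d=\min J$. Note that $a_j\equiv0$ for $j\notin J$. Passing to $-X$ if necessary, assume that $\mathbb P(Z>0)>0$.

For $k\ge1$ let $T_k=\sum_{j>k}a_j(X_{k-j})$, and define recursively

$$U_k=1+T_k+\sum_{j<k}a_j(Z_{k-j})U_{k-j},\qquad R_k=\alpha_k^++\sum_{j<k}a_j(Z_{k-j})R_{k-j}.\tag{6}$$

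Neither variable involves $Z_0$, and $R_k$ is an integrable function of $Z_1,\dots,Z_{k-1}$. By induction,

$$V_k=U_k+R_kX_0\ \text{ on }\{X_0>0\},\qquad V_k\ge U_k+a_k(X_0),\qquad R_k\le U_k\max_{j\le k}\alpha_j^+.$$

Given $k\ge1$, $l\in J$ and $\theta>0$, write

$$B=a_l(X_{-k}),\qquad \zeta=a_l(Z_k),\qquad H_j=e^{-\theta\zeta U_k}\frac{(\theta\zeta R_k)^j}{j!}.$$

Each $H_j$ is bounded, because $H_j\le(R_k/U_k)^j$. As $a_l(X_k)=\zeta V_k$, assumption (i) yields

$$\mathbb E\big[g(X_0)(e^{-\theta B}-H_0);X_0>0\big]=\mathbb E\big[g(X_0)H_0(e^{-\theta\zeta R_kX_0}-1);X_0>0\big]\tag{7}$$

whenever $g(X_0)$ is integrable on $\{X_0>0\}$. Finally, put

$$\phi(s)=\mathbb E[Z^s;Z>0],\qquad \gamma=\sup\{s\ge0:\phi(-s)<\infty\},\qquad \Delta(s)=\mathbb E\big[V^s(e^{-\theta B}-H_0)\big].$$

Since $V\ge1$, the function $\Delta$ is holomorphic on $\Re s<0$ and continuous on $\Re s\le0$. For $k=l=d$, stationarity gives

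$$\Delta(0)=\mathbb Ee^{-\theta\zeta V_d}-\mathbb Ee^{-\theta\zeta U_d}<0.\tag{8}$$

**Lemma 4.1.** *We have $\alpha_d^+>0$, $0<\gamma<\infty$ and $\operatorname{ess\,inf}V=1$.*

**Proof.** Take $k=l=d$. If $\alpha_d^+=0$, then $R_d=0$, and (7) with $g=1$ contradicts (8).

Suppose that $\gamma=0$. Take $g(x)=\min(x^{-\varepsilon},L)$ with $0<\varepsilon<1$. The right-hand side of (7) is bounded in $L$, since its integrand is at most $CX_0^{-\varepsilon}\min(1,X_0)$ in absolute value. The left-hand side equals

$$\mathbb E[g(Z);Z>0]\cdot\mathbb E\big[\psi_L(V)(e^{-\theta B}-H_0)\big],\qquad \psi_L(v)=\frac{\mathbb E[g(vZ);Z>0]}{\mathbb E[g(Z);Z>0]}\in[v^{-\varepsilon},1].$$

As $L\to\infty$ the first factor diverges, so the second tends to zero. Hence $|\Delta(0)|\le\mathbb E[1-V^{-\varepsilon}]$. Letting $\varepsilon\downarrow0$ contradicts (8).

Suppose that $\gamma=\infty$. Let $v=\operatorname{ess\,inf}V$, $b=\sum_jb_j$ and $W=X_0^{-s}\mathbb I\{X_0>0\}$. By (i),

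$$\mathbb E[Wa_j(X_{-j})]=b_j\mathbb E[WV_j]\ge b_jv\,\mathbb EW.$$

Summing over $j$ gives $\mathbb EV^{1-s}/\mathbb EV^{-s}\ge1+bv$. Letting $s\to\infty$ we obtain $v\ge1+bv$. So $b<1$ and, by (3), $\mathbb EV=1/(1-b)\le v$. This makes $V$ constant, contrary to (S).

Since $\gamma<\infty$, zero belongs to the support of $Z$. For fixed $(Z_t)_{t\le0}$, the variable $V_k$ tends to $1+\sum_{j\ge k}a_j(X_{k-j})$ as $Z_1,\dots,Z_{k-1}\to0$. The last sum is distributed as the tail of an almost surely convergent series, and so tends to zero in probability as $k\to\infty$. Thus $\operatorname{ess\,inf}V=1$. $\Box$

The next lemma is the main tool.

**Lemma 4.2.** *There exist $\lambda\ge\gamma$ and real numbers $e_0=1,e_1,e_2,\dots$ with the following property. Let $\mathbb P_n$ be the probability measure with density $V^{-\lambda-n}/\mathbb EV^{-\lambda-n}$ with respect to $\mathbb P$, and let $\mathbb E_n$ be its expectation. Then, for all $k\ge1$, $l\in J$, $\theta>0$ and $n\ge0$,*

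$$e_n\mathbb E_n[e^{-\theta B}]=\sum_{j=0}^ne_{n-j}\mathbb E_{n-j}[H_j].\tag{9}$$

**Proof.** The function $\Phi_j(z)=\mathbb E[X_0^zH_j;0<X_0\le1]$ is holomorphic on $\Re z>-\gamma$. For $-\gamma<\Re z<0$, the independence of $Z_0$ and $(V,H_j)$ gives

$$\Phi_j(z)=\phi(z)\mathbb E[V^zH_j]-\mathbb E[X_0^zH_j;X_0>1].\tag{10}$$

Both expectations on the right are holomorphic on $\Re z<0$.

Use (7) with $g(x)=x^s$, and expand the exponential on $\{X_0\le1\}$. The remainder after $N$ terms, multiplied by $H_0$, is at most $H_NX_0^N$ in absolute value. Thus, for $-\gamma<\Re s<0$,

$$\phi(s)\Delta(s)=\sum_{j=1}^{N-1}(-1)^j\Phi_j(s+j)+\Psi_N(s),\tag{11}$$

where $\Psi_N$ is holomorphic on $-\gamma-N<\Re s<0$.

First let $k=l=d$, so that $\Delta\not\equiv0$. If $\phi$ is meromorphic on $-\gamma-N+1<\Re s<0$, then (10) and (11) extend it meromorphically to $-\gamma-N<\Re s<0$. Hence $\phi$ is meromorphic on $\Re s<0$. By analytic continuation, (10) and (11) remain valid for every choice of $k,l,\theta$.

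The Laplace transform of a positive measure is singular at its abscissa of convergence [19, Chapter II, Theorem 5b]. Therefore $-\gamma$ is a pole of $\phi$. Let $\mu_n\ge0$ be the order of the pole at $-\gamma-n$.

For $k=l=d$ we have $B\le V-1$ and $H_0\le e^{-\theta\zeta}$. Since $\operatorname{ess\,inf}V=1$,

$$\liminf_{s\to-\infty}\Delta(s)/\mathbb EV^s\ge1-\mathbb Ee^{-\theta\zeta}>0.$$

So $\Delta(-\gamma-n)\ne0$ for large $n$, and then $\mu_n\le\max_{i<n}\mu_i$ by (10) and (11). Consequently $\mu=\max_n\mu_n$ is finite and positive. Let $n_0$ be the first index at which it is attained, and put

$$\lambda=\gamma+n_0,\qquad g_n=\lim_{s\to-\lambda-n}(s+\lambda+n)^\mu\phi(s).$$

These numbers are real, $g_0\neq0$, and they do not depend on $k,l,\theta$.

Now take arbitrary $k,l,\theta$ and $N>n_0+n$. Multiply (11) by $(s+\lambda+n)^\mu$ and let $s\to-\lambda-n$. The terms with $j>n$ vanish by the choice of $n_0$, and we get

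$$g_n\Delta(-\lambda-n)=\sum_{j=1}^n(-1)^jg_{n-j}\mathbb E[V^{-\lambda-n+j}H_j].$$

This is (9) with $e_n$ proportional to $(-1)^ng_n\mathbb EV^{-\lambda-n}$. $\Box$

Under $\mathbb P_n$ the variables $Z_t$, $t\ge0$, keep their joint law and remain independent of $(Z_t)_{t<0}$. Moreover, $\mathbb E_n[V-1]\to0$ by Lemma 4.1.

#### 4.2.2. Proof of (A)

**Step 1: a linear system.** For $n\ge1$, rewrite (9) as

$$e_n\Big(\mathbb E_n\Big[\frac{1-e^{-\theta\zeta U_k}}\theta\Big]-\mathbb E_n\Big[\frac{1-e^{-\theta B}}\theta\Big]\Big)=\sum_{j=1}^ne_{n-j}\mathbb E_{n-j}\Big[\frac{\zeta R_kH_{j-1}}j\Big].$$

As $\theta\downarrow0$, the right-hand side tends to $e_{n-1}b_l\mathbb ER_k$ by dominated convergence. For $k=l=d$ this shows that $e_n=0$ would imply $e_{n-1}=0$. Hence no $e_n$ vanishes.

Put $x_n=e_{n-1}/e_n$ and $w_k=\mathbb E_nU_k-x_n\mathbb ER_k$, suppressing the dependence of $w_k$ on $n$. Monotone convergence on the left gives

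$$\mathbb E_n[a_l(X_{-k})]=b_lw_k,\tag{12}$$

where both sides may be $+\infty$. In particular $w_k\ge0$. Taking expectations in (6) and applying (12) to the terms of $T_k$, we obtain

$$w_k=1-\alpha_k^+x_n+\sum_{j\in J,\ j\ne k}b_jw_{|k-j|}.\tag{13}$$

For $k\in J$ we have $b_kw_k\le\mathbb E_n[V-1]$. Therefore

$$w_k\to0\ \text{ if }k\in J,\qquad w_k\ge1\ \text{ if }k\notin J.\tag{14}$$

Write $\alpha=\alpha_d^+$. From (13) with $k=d$ we get $\liminf x_n\ge1/\alpha$.

**Step 2: $\liminf x_n=1/\alpha$.** Otherwise $\sum_n|e_n|r^n<\infty$ for some $r>1/\alpha$. The random power series

$$K(z)=\sum_{n\ge0}e_nz^n\frac{d\mathbb P_n}{d\mathbb P}$$

then satisfies $\mathbb E\sup_{|z|\le r}|K(z)|<\infty$.

Take $k=l=d$, so that $R_d=\alpha$ and $H_j\le\alpha^j$. For $0\le x<1/\alpha$ we may multiply (9) by $x^n$ and sum over $n$. This gives

$$\mathbb E[K(x)e^{-\theta B}]=\mathbb E[K(x)e^{-\theta\zeta(U_d-\alpha x)}],\qquad\theta>0.$$

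So $B$ and $\zeta(U_d-\alpha x)$ have the same image measure under the finite signed measure $K(x)\,d\mathbb P$. For real $t$ it follows that

$$\mathbb E[K(x)B^{\mathrm it};B>0]=\mathbb E[\zeta^{\mathrm it};\zeta>0]\;\mathbb E[K(x)(U_d-\alpha x)^{\mathrm it}].$$

The left-hand side is holomorphic on the disc $|x|<r$. With the principal branch, the right-hand side is holomorphic on this disc slit along $[1/\alpha,r)$. Its limits from the two sides of the slit must therefore agree. If $x\in(1/\alpha,r)$ and $\mathbb P(U_d=\alpha x)=0$, dominated convergence yields

$$\sinh(\pi t)\,\mathbb E[\zeta^{\mathrm it};\zeta>0]\;\mathbb E[K(x)(\alpha x-U_d)^{\mathrm it};U_d<\alpha x]=0.$$

The first two factors are non-zero for small $t\ne0$. The function $s\mapsto\mathbb E[K(x)(\alpha x-U_d)^s;U_d<\alpha x]$ is holomorphic on $\Re s>0$ and continuous up to the boundary. It vanishes on a boundary segment, hence identically. By uniqueness of Mellin transforms,

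$$\mathbb E[K(x);U_d<u]=0\quad\text{for all }u<\alpha x.$$

Fix $u\in(1,\alpha r)$. The last expectation is holomorphic in $x$ and has uncountably many zeros, so it also vanishes at $x=0$. This says that $\mathbb P_0(U_d<u)=0$, which is impossible because $U_d\le V_d$ and $\operatorname{ess\,inf}V=1$.

**Step 3: the coefficients.** Choose a subsequence along which $x_n\to1/\alpha$. Along it, (13) with $k=d$ shows that $w_{j-d}\to0$ for every $j\in J\setminus\{d\}$. By (14), $j-d\in J$. Thus $J=\{d,\dots,pd\}$ for some $p$, or $J=d\mathbb N$.

For $k\in J$, (13) gives $\alpha_k^+x_n\ge1-w_k$, and so $\alpha_k^+\ge\alpha$. If $J$ were infinite, we would have $V\ge\alpha\sum_{k\in J}\max(Z_{-k},0)=\infty$. Hence $J=\{d,\dots,pd\}$.

For $k\in J$ the sum in (13) is now finite, and all its indices $|k-j|$ lie in $J$. By (14), $\alpha_k^+x_n\to1$ along the full sequence, so $\alpha_k^+=\alpha$. If $\mathbb P(Z<0)>0$, the same argument applied to $-X$ shows that the $\alpha_k^-$, $k\in J$, are equal and positive. $\Box$

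#### 4.2.3. Proof of (B)

By (A), the process $Y_t=a_d(X_{dt})$ satisfies (5). It is pairwise time-reversible, and it is itself a model of the form (2) that satisfies (Z) and (S). Its innovations $\xi_t$ are positive and its coefficients equal one at lags $1,\dots,p$.

*From here on, all notation of Sections 4.2.1 and 4.2.2 refers to this process.* In particular,

$$\phi(s)=\mathbb E\xi^s,\qquad B=Y_{-k},\qquad\zeta=\xi_k,\qquad x_n\to1.$$

Put $m=\mathbb E\xi$ and $U=U_1=V-Y_{-p}$. Then $1\le U<V$ and $V_1=U+\xi_0V$. Let $F_\xi$ be the distribution function of $\xi$.

**Step 1: $\lambda=\gamma$ and all $e_n$ are positive.** Let $0<q<\gamma$. Integrating (9) for $k=1$ against $\theta^{q-1}d\theta/\Gamma(q)$ gives

$$e_n\mathbb E_n[Y_{-1}^{-q}]=\phi(-q)\sum_{j=0}^n\frac{(q)_j}{j!}\,e_{n-j}\mathbb E_{n-j}[U^{-q-j}],\tag{15}$$

where $(q)_j=\Gamma(q+j)/\Gamma(q)$.

Since $-\gamma$ is a pole, the laws $y^{-q}dF_\xi(y)/\phi(-q)$ converge to the point mass at zero as $q\uparrow\gamma$. By stationarity, for $s>0$,

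$$\frac{\mathbb E[V^{-s}Y_{-1}^{-q}]}{\phi(-q)}=\frac{\mathbb E[(U+\xi_0V)^{-s}V^{-q}\xi_0^{-q}]}{\phi(-q)}\longrightarrow\mathbb E[U^{-s}V^{-\gamma}].$$

With $c_n=e_n/\mathbb EV^{-\lambda-n}$, the limit of (15) is thus

$$c_n\mathbb E\big[U^{-\lambda-n}V^{-\gamma}-V^{-\lambda-n}U^{-\gamma}\big]=\sum_{j=1}^n\frac{(\gamma)_j}{j!}\,c_{n-j}\mathbb E[V^{-\lambda-n+j}U^{-\gamma-j}].$$

As $U<V$, the expectation on the left is positive whenever $\lambda+n>\gamma$. The case $n=0$ forces $\lambda=\gamma$, and induction gives $c_n>0$.

**Step 2: $F_\xi(x)$ is of exact order $x^\gamma$.** For $n=0$ and $k=1$, (9) says that $Y_{-1}$ and $\xi_1U$ have the same law under $\mathbb P_0$. By stationarity,

$$\mathbb E[(U+Y_0)^{-\gamma};Y_0\le x]=\mathbb E[V^{-\gamma}F_\xi(x/U)].$$

Put $G(u)=e^{\gamma u}F_\xi(e^{-u})$. Subtracting the last identity from $\mathbb E[U^{-\gamma};Y_0\le x]=\mathbb E[U^{-\gamma}F_\xi(x/V)]$ yields

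$$\mathbb E\big[(UV)^{-\gamma}\big(G(u+\log V)-G(u+\log U)\big)\big]=e^{\gamma u}\,\mathbb E\big[U^{-\gamma}-(U+Y_0)^{-\gamma};Y_0\le e^{-u}\big].$$

The right-hand side is positive and at most $\min(e^{\gamma u},\gamma e^{-u}G(u))$. By Markov's inequality, $G(u)\le\phi(\varepsilon-\gamma)e^{\varepsilon u}$ for $0<\varepsilon\le\gamma$. Hence the right-hand side is integrable over $\mathbb R$, and both terms on the left are integrable over $u\le v$. Integration gives

$$\int_0^\infty G(v+u)\kappa(u)\,du\ \uparrow\ c_*\in(0,\infty)\qquad(v\to\infty),\tag{16}$$

where $\kappa(u)=\mathbb E[(UV)^{-\gamma};\log U<u<\log V]$ satisfies $0<\int\kappa<\infty$.

Monotonicity of $F_\xi$ implies $e^{-\gamma A}G(v+A)\le G(v+u)\le e^{\gamma A}G(v)$ for $0\le u\le A$. The first inequality and (16) show that $G$ is bounded. Choosing $A$ with $\sup G\cdot\int_A^\infty\kappa<c_*/2$, the second shows that $\liminf_{v\to\infty}G(v)>0$. Thus

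$$C^{-1}\min(x,1)^\gamma\le F_\xi(x)\le Cx^\gamma.\tag{17}$$

Integration by parts gives $\mathbb E(1+\xi)^{-s}\le C(1+s)^{-\gamma}$. Since $1+\xi_1+\dots+\xi_i\ge\prod_{j\le i}(1+\xi_j)^{1/i}$, we also have

$$\mathbb E(1+\xi_1+\dots+\xi_i)^{-s}\le C(1+s)^{-i\gamma},\qquad s\ge0,\ i\le p.\tag{18}$$

**Step 3: under $\mathbb P_n$, $Y_{-p-1}$ converges in law to $\xi$.** Write (9) at lag $k$ as

$$\mathbb E_n[e^{-\theta Y_{-k}}]=\sum_{j\ge0}h^k_{n,j}(\theta),\qquad h^k_{n,j}(\theta)=\frac{e_{n-j}}{e_n}\mathbb E_{n-j}[H_j]\ge0,$$

with $h^k_{n,j}=0$ for $j>n$. We have $x_n\to1$, and $T_i\le V-1$ tends to zero in $\mathbb P_n$-probability. Therefore $h^k_{n,j}$ converges to $h^k_j$, the value of $\mathbb EH_j$ when all $T_i$ are replaced by zero.

After this replacement, (6) gives $U_p=R_p$ and $U_{p+1}=R_{p+1}+1$. Hence

$$\sum_jh^p_j(\theta)=1,\qquad\sum_jh_j^{p+1}(\theta)=\mathbb Ee^{-\theta\xi}.$$

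It remains to exchange limit and sum at lag $p+1$. By (6), $U_{p+1}=(1+\xi_p)U_p$ and $R_{p+1}=(1+\xi_p)R_p-1$. The pair $(U_p,R_p)$ is independent of $(\xi_p,\xi_{p+1})$, so

$$h^{p+1}_{n,j}(\theta)\le\bar h_{n,j}:=\int h^p_{n,j}\big(\theta(1+y)\big)\,dF_\xi(y).$$

The sequences $(\bar h_{n,j})_j$ have sum at most one and converge termwise to a sequence with sum one. By Scheffé's lemma they converge in $\ell^1$. This justifies the exchange, and $\mathbb E_n[e^{-\theta Y_{-p-1}}]\to\mathbb Ee^{-\theta\xi}$.

**Step 4: a renewal equation.** From (6),

$$U_{p+1}\ge1+\xi_1+\dots+\xi_p,\qquad R_{p+1}\le U_{p+1}-1.$$

Let $s\ge1$. If $\xi_1,\dots,\xi_p\le1/(sU)$, then $U_i\le2^{i-1}U$ for $i\le p$, and so $U_{p+1}\le1+2^p/s$. If also $Y_0\le1$, then $V_{p+1}\le1+2^{p+1}/s$. Together with (17) and (18) this gives

$$C^{-1}(1+s)^{-p\gamma}\le\mathbb EV^{-s}\le C(1+s)^{-p\gamma},\tag{19}$$

and these bounds extend to all $s\ge0$.

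For $s=\gamma+n$, $n\ge1$ and $y\ge0$, define

$$D_n(y)=\mathbb E\big[(U_{p+1}+R_{p+1}y)^{-s}\,\big|\,\xi_t,\ t<0\big]\big/\,\mathbb EV^{-s}.$$

The preceding estimates and the inequality $s(v-1)v^{-s-1}\le v^{-s/2}$, valid for $v\ge1$, show that

$$C^{-1}U^{-p\gamma}\le D_n(0)\le C,\qquad|D_n'(y)|\le C.$$

By stationarity and (17), uniformly in $n$,

$$\mathbb P_n(Y_{-p-1}\le x)=\mathbb E[D_n(Y_0);Y_0\le x]=\mathbb E[D_n(0)F_\xi(x/V)]+O(x^{\gamma+1}).$$

Let $D$ be a weak limit point of $D_n(0)$ in $L^2(\mathbb P)$. It is bounded and almost surely positive. Step 3 gives $F_\xi(x)=\mathbb E[DF_\xi(x/V)]+O(x^{\gamma+1})$ at continuity points of $F_\xi$, and then everywhere by right-continuity. Equivalently,

$$G(u)=\int G(u+v)\,M(dv)+O(e^{-u}),\qquad M(\cdot)=\mathbb E[DV^{-\gamma};\log V\in\cdot\,].\tag{20}$$

Since $V>1$ almost surely and $\operatorname{ess\,inf}V=1$, the support of $M$ contains arbitrarily small positive numbers.

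Let $u_i\to\infty$. The function $e^{-\gamma u}G(u)$ is monotone, so by Helly's theorem $G(u_i+\cdot)$ converges pointwise along a subsequence. By (17) the limit $G_\infty$ is bounded away from zero and infinity. By (20) it satisfies $G_\infty(u)=\int G_\infty(u+v)M(dv)$. Iterating this equation shows that $M$ has mass one.

We now use the Choquet–Deny theorem [6]: if the support of a probability measure $M$ generates a dense subgroup of $\mathbb R$, every bounded continuous solution of this equation is constant. Applied to mollifications of $G_\infty$, it shows that $G_\infty$ is constant almost everywhere. By monotonicity of $e^{-\gamma u}G_\infty(u)$ it is constant everywhere, and by (16) its value is $c_*/\int\kappa$. This value does not depend on the sequence $(u_i)$, so $G$ converges to it. $\Box$

#### 4.2.4. Proof of (C)

We first show that, under $\mathbb P_n$, the vector $n(Y_{-p},\dots,Y_{-1})$ converges in law to $p$ independent standard gamma variables of shape $\gamma$.

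Fix $y_1,\dots,y_p>0$, with sum $|y|$, and put $V_i^0=1+Y_{i-p}+\dots+Y_0$. The event $\{nY_i\le y_i,\ 1\le i\le p\}$ lies between

$$\{n\xi_i(V_i^0+|y|/n)\le y_i,\ 1\le i\le p\}\quad\text{and}\quad\{n\xi_iV_i^0\le y_i,\ 1\le i\le p\}.$$

By (B), (17) and dominated convergence, $n^{p\gamma}$ times its probability tends to a positive multiple of $\prod_iy_i^\gamma$.

Shift time by $p+1$. The weight $V^{-\gamma-n}=(1+|y|/n)^{-\gamma-n}$ tends to $e^{-|y|}$ locally uniformly. Moreover, $n^2(v-1)^2v^{-n}\le Cv^{-n/2}$ for $v\ge1$ and $n\ge8$. So (18) and (19) give

$$\mathbb E_n[n^2(V-1)^2]\le C,\qquad\mathbb P_n(nY_{-1}\le y)\le Cy^\gamma.$$

The first bound gives tightness, and the gamma limit follows. The two bounds also give uniform integrability, so for $k\le p$ and $0<q<\gamma$,

$$n\mathbb E_nY_{-k}\to\gamma,\qquad\mathbb E_n[(nY_{-1})^{-q}]\to\Gamma(\gamma-q)/\Gamma(\gamma).\tag{21}$$

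By (12), $nw_k\to\gamma/m$ for $k\le p$. Then (13) with $k=1$ yields

$$n(1-x_n)\to\varrho:=\gamma/m-(p-1)\gamma.\tag{22}$$

Let $j/n\to u\in(0,1)$. Summing logarithms in (22) gives $e_{n-j}/e_n\to(1-u)^\varrho$. The gamma limit gives $\mathbb E_{n-j}[U^{-q-j}]\to(1-u)^{(p-1)\gamma}$. Hence

$$\frac{e_{n-j}}{e_n}\mathbb E_{n-j}[U^{-q-j}]\to(1-u)^{\gamma/m}.\tag{23}$$

We claim that the left-hand side of (23) is bounded uniformly in $0\le j\le n$. Put $i=n-j$. By (22), the positive sequence $(1+n)^{(p-1)\gamma}e_n$ is eventually increasing, so

$$e_i/e_n\le C\big(n/(1+i)\big)^{(p-1)\gamma}.$$

On the other hand,

$$V^{-i}U^{-j}\le V^{-i/2}U^{-n/2}\le(1+\xi_{-p})^{-i/2}(1+\xi_{-1}+\dots+\xi_{1-p})^{-n/2},$$

where the last factor equals one if $p=1$. By independence, (18) and (19), we get $\mathbb E_i[U^{-j}]\le C((1+i)/n)^{(p-1)\gamma}$. This proves the claim.

The measures with masses $n^{-q}(q)_j/j!$ at the points $j/n$, $0\le j\le n$, converge weakly to $u^{q-1}du/\Gamma(q)$ on $[0,1]$. Divide (15) by $n^qe_n$ and use (21) and (23). With $\eta=1+\gamma/m$ we obtain

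$$\frac{\Gamma(\gamma-q)}{\Gamma(\gamma)}=\frac{\phi(-q)}{\Gamma(q)}\int_0^1u^{q-1}(1-u)^{\eta-1}du=\phi(-q)\frac{\Gamma(\eta)}{\Gamma(\eta+q)}.$$

Thus

$$\mathbb E\xi^{-q}=\frac{\Gamma(\gamma-q)\Gamma(\eta+q)}{\Gamma(\gamma)\Gamma(\eta)},\qquad0<q<\gamma.$$

This is the Mellin transform of $\beta'(\gamma,\eta)$, and its values on an interval determine the law. $\Box$

#### 4.2.5. Proof of (D)

Let $S$ be the sign of the original innovation $Z_0$. In the original process the sign of $X_d$ is independent of $X_0$. By (i), $S$ is therefore independent of $X_d$, and hence of $Y_1$.

Put $W=V/U$, so that

$$Y_1=\xi_1U(1+\xi_0W).$$

By (C) and Example 3.1, $(U,W)$ is distributed as $(\Sigma/\Lambda,\,1+\Lambda_p/\Sigma)$, where $\Sigma=\Lambda+\Lambda_1+\dots+\Lambda_{p-1}$. The sum of two independent standard gamma variables is independent of their ratio (see [13]). Hence $U$ and $W$ are independent, and so $\xi_1$, $U$, $W$ and $(\xi_0,S)$ are mutually independent. For $0<q<\gamma$,

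$$\mathbb E[Y_1^{-q}\mid S]=\mathbb E\xi^{-q}\;\mathbb EU^{-q}\;\mathbb E[(1+\xi_0W)^{-q}\mid S].$$

The left-hand side does not depend on $S$, so $\xi_0W$ is independent of $S$. Since $\mathbb E[(\xi_0W)^{-q}\mid S]=\mathbb EW^{-q}\,\mathbb E[\xi_0^{-q}\mid S]$, the same is true of $\xi_0$. This proves (D) and completes the proof of Theorem 3.1. $\Box$

### 4.3. Proof of Corollary 3.1

By Remark 3.1 the process is of the form (2)–(3). A constant volatility would make the sum $\sum_ja_j(Z_{-j})$ of independent variables constant. This is impossible because $Z^2$ is non-degenerate. So (Z) and (S) hold.

In case (a), the series $\sum_{i\ge1}\alpha_iz^i/(1-\sum_j\beta_jz^j)$ has infinitely many positive coefficients, and (iii) fails. In case (b), (iii) fails because beta prime laws have infinite moments of high order.

In case (c), the density of $\alpha Z^2$ is proportional to

$$y^{-1/2}\Big(1+\frac{y}{\alpha(\nu-2)}\Big)^{-(\nu+1)/2}.$$

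This is a beta prime density exactly when $\alpha(\nu-2)=1$. Then $\gamma=1/2$ and $\eta=\nu/2$, so $\eta>p\gamma$ means $p<\nu$. Independence of the sign holds by symmetry. $\Box$

### 4.4. Proof of Proposition 3.1

The signs of the $X_t$ are i.i.d., symmetric and independent of $(X_t^2)_t$. Let $C_k^*$ be the copula of $(X_k^2,X_0^2)$, and put $u_i=|2\tau_i-1|$ and $\epsilon_i=\operatorname{sign}(2\tau_i-1)$. Conditioning on the squares gives, as in Proposition 1 of [9],

$$C_k(\tau_1,\tau_2)=\tfrac14\big(2\tau_1+2\tau_2-1+\epsilon_1\epsilon_2C_k^*(u_1,u_2)\big),\qquad k\ge1.$$

Hence

$$C_k(\tau_1,\tau_2)-C_k(\tau_2,\tau_1)=\tfrac14\epsilon_1\epsilon_2\big(C_k^*(u_1,u_2)-C_k^*(u_2,u_1)\big).\tag{24}$$

On $\mathcal B$ we have $u_1=u_2$ or $u_1u_2=0$. So (24) vanishes there, and (a) follows from (1).

For (b), Corollary 3.1 and (24) provide a lag $k$ at which $(X_0^2,X_k^2)$ is not exchangeable. The density $g$ of $Z^2$ extends holomorphically to $\Re z>0$, with $|g(z)|\le C|z|^{-1/2}$. Apply the notation of (6) to the process $X_t^2/\alpha_0$, where $\alpha_0$ is the intercept in (2). The pair $(X_0^2,X_k^2)/\alpha_0$ has density

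$$\chi(x,y)=\mathbb E\Big[\frac1Vg\Big(\frac xV\Big)\frac1{U_k+R_kx}\,g\Big(\frac y{U_k+R_kx}\Big)\Big].$$

This function is holomorphic for $|\arg x|,|\arg y|<\pi/4$ and is bounded there by $C|xy|^{-1/2}$. The joint distribution function $xy\int_0^1\int_0^1\chi(sx,ty)\,ds\,dt$ is therefore real analytic on $(0,\infty)^2$.

Its antisymmetric part is not identically zero, so it vanishes only on a relatively closed null set. The marginal density of $X_0^2$ is positive and continuous on $(0,\infty)$, so the passage to quantile levels preserves such sets. Thus (24) is non-zero on an open set of full measure. On this set the $k$th sine coefficient in (1) is non-zero, which proves (b). $\Box$
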